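\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Nb}{\overline{N}}
\newcommand{\eps}{\varepsilon}

\title{Minimax Impulse Control in Finite Horizon:\\
a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the minimax impulse control problem of El Asri (arXiv:1305.0914).
That paper states that, for positive impulse costs, the value function is
continuous and is the unique viscosity solution of an Isaacs
quasi-variational inequality. Both assertions fail in this generality. We give
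a short self-contained proof of both, with an amended terminal condition, when
the data are continuous uniformly in the impulse, the cost is locally bounded
away from zero, and a Lyapunov condition holds. The last two requirements are
met if $C(t,x,\xi)\ge\gamma(|x|)$, where $\gamma$ is positive, continuous and
non-increasing and $\int_1^\infty\gamma(r)\,dr/r=\infty$. Whenever this
integral converges, there are counterexamples with $C=\gamma(|x|)$. The proof
needs no approximating scheme and no upper bound on the solutions.
\end{abstract}

\noindent\textbf{Keywords}: Impulse control; Differential games; Isaacs
quasi-variational inequality; Viscosity solution; Comparison principle

\section{Introduction}

This paper deals with a zero-sum differential game on a bounded time interval.
The minimizer acts by impulses and pays a cost $C$ for each of them, while the
maximizer uses a measurable control. Such games describe robust hedging when
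every transaction carries a fixed charge. The classical theory of impulse
control is presented in \cite{BL}. Viscosity solutions \cite{CIL} were applied
to deterministic impulse control by Barles \cite{B}, and to games with impulses
by Yong \cite{Y}.

El Farouq, Barles and Bernhard \cite{EBB} treated the finite horizon game with
bounded data and a cost independent of the state. El Asri \cite{E1} considered
unbounded data. In \cite{E} he assumes only $C>0$. He states that the value
function $v$ is continuous (Theorem 3 there), that it is a viscosity solution of
\begin{equation}\label{qvi}
\max\Big\{\min_{a\in\K}\big[-\partial_tu-D_xu\cdot f(t,x,a)-\psi(t,x,a)\big],\
u-N[u]\Big\}=0\quad\text{in }[0,T[\,\times\R^m
\end{equation}
with terminal value $G_1=\min\{G,N[G]\}$ (Theorem 4), and that the solution is
unique among continuous functions bounded from below with linear growth
(Theorem 5). Here $N$ is the intervention operator and $G$ is the terminal cost.

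\emph{These statements are false as printed}, so we cannot prove them unchanged.
For the jump $x\mapsto2x$ and the cost $C=1/(1+|x|)$, the value function may be
discontinuous and \eqref{qvi} may have two bounded solutions. Even for $C=1$
there may be no solution with terminal value $G_1$. We therefore make three
changes, none of which can simply be omitted (Section \ref{s:sharp}).
\begin{itemize}
\item We add assumption (5) below. It keeps the cost locally away from zero and
prevents the minimizer from sending the state to infinity at finite cost. It
allows $\inf C=0$, and it is sharp among non-increasing radial lower bounds
for $C$.
\item We require the data to be continuous in $(t,x)$, uniformly in the impulse.
\item We use the terminal condition
\begin{equation}\label{term}
u(T,x)=\min\{G(x),N[u](T,x)\},\qquad x\in\R^m,
\end{equation}
and we determine exactly when $G_1$ is the correct terminal value.
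\end{itemize}
We then obtain continuity, existence and uniqueness (Theorem \ref{main}).
Uniqueness holds among all continuous functions bounded from below.

The argument of \cite{E} uses stability estimates for trajectories with jumps,
two sequences of auxiliary problems, and a separate analysis of the limit
$t\to T$. It takes the dynamic programming principle and the viscosity property
from \cite{EBB}. Later works on stochastic versions with $\inf C>0$, by El Asri
and Mazid \cite{EM} and by Perninge \cite{P}, also go through problems with a
limited number of impulses. Our proof uses none of this. Three elementary
inequalities along trajectories \emph{without} jumps show that the
semicontinuous envelopes of $v$ are a subsolution and a supersolution. One
comparison theorem then gives continuity, the terminal limit and uniqueness
together.

The ingredients have known sources. The use of envelopes goes back to Barles and
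Perthame \cite{BP}. For one-player impulse control it appears in \cite{EM} and
in Seydel \cite{S}, which is closest to our plan and also has the terminal
condition \eqref{term}. Concatenation of strategies is as in Evans and
Souganidis \cite{ES}. Perturbing a subsolution to make the impulse inequality
strict is standard, see K.~Ishii \cite{I}, and \cite{S,E}. What we add concerns
the behaviour at infinity. The usual penalization must outgrow the solutions (in
\cite{S} the existence of a suitable one is a hypothesis). Its increase at an
impulse must also be controlled by the cost, and for $x\mapsto2x$ and $C=1$ this
allows only logarithmic growth. We remove the conflict by first making the
subsolution bounded, through a change of unknown in the spirit of Kruzhkov's
transformation \cite{BCD}. The nonlocal term is then handled at a single point,
before the variables are doubled.

Section \ref{s:form} describes the game and the assumptions. Section
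\ref{s:value} contains the dynamic programming inequalities, and Section
\ref{s:visc} derives the viscosity property from them. Section \ref{s:uniq}
proves the comparison principle and the main theorem. Section \ref{s:sharp},
which the proof does not use, gives the counterexamples and shows what remains
true without assumption (5).

\section{Formulation of the problem and preliminary results}\label{s:form}

\subsection{Setting of the problem}

We write $z=(t,x)$ for the points of $Q=[0,T]\times\R^m$. Let $\K\subset\R^m$ be
compact and non-empty, and let $E\subset\R^m$ be any non-empty set of impulses.
From time $t$, the maximizer chooses $\tau$ in the set $\Omega_t$ of measurable
maps $[t,T]\to\K$. An impulse control is a finite, possibly empty, list
$\mathcal S=((t_k,\xi_k))_{k\le n}$ with $t\le t_1\le\dots\le t_n\le T$ and
$\xi_k\in E$.

The state starts at $x$ and obeys $\dot y(s)=f(s,y(s),\tau(s))$ between
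impulses. The impulses are executed in order, and the $k$th one moves the state
from its current position $y_k$ to $y_k+g(t_k,y_k,\xi_k)$. The pay-off is
\[
J(z,\mathcal S,\tau)=\int_t^T\psi(s,y(s),\tau(s))\,ds
+\sum_{k=1}^nC(t_k,y_k,\xi_k)+G(y(T^+)),
\]
where $y(T^+)$ is the state at time $T$ after all impulses.

\begin{defi}
A strategy from time $t$ is a map $\varphi$ from $\Omega_t$ to impulse controls
such that, for every $s\in[t,T]$, if $\tau_1=\tau_2$ on $[t,s[$ then
$\varphi(\tau_1)$ and $\varphi(\tau_2)$ have the same list of impulses in
$[t,s]$. The value function is
\[
v(z)=\inf_\varphi\sup_{\tau\in\Omega_t}J(z,\varphi(\tau),\tau).
\]
\end{defi}

The number of impulses in $\varphi(\tau)$ need not be bounded as $\tau$ varies.
We put
\[
z^\xi=(t,x+g(z,\xi)),\qquad N[u](z)=\inf_{\xi\in E}\big[u(z^\xi)+C(z,\xi)\big].
\]
When $N$ is applied to a function of $x$ alone, the time is $T$.

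\subsection{Assumptions}

Unless stated otherwise, we assume the following.
\begin{enumerate}
\item[(1)] $f$ is continuous, and for some $L>0$,
\[
|f(t,x,a)|+|g(t,x,\xi)|\le L(1+|x|),\qquad|f(t,x,a)-f(t,x',a)|\le L|x-x'|.
\]
\item[(2)] $C>0$, and $g$ and $e^{-C}$ are continuous at each $z$, uniformly in
$\xi\in E$.
\item[(3)] $\psi$ is continuous and bounded from below, and $\psi\le L(1+|x|)$.
\item[(4)] $G$ is continuous and bounded from below, and $G\le L(1+|x|)$.
\end{enumerate}
The continuity in (2) holds if $g$ and $C$ are continuous in $z$ uniformly in
$\xi$, in particular if they are continuous and $E$ is compact. This uniformity
and the continuity of $\psi$ and $C$ in $x$ are not in the list of hypotheses of
\cite{E}, but the proofs of Theorems 3 and 5 there invoke uniform continuity of
$\psi$, $C$ and $g$. Unlike \cite{E}, we do not need $g$ to be Lipschitz or $G$
to be uniformly continuous.

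The following additional assumption is in force only where it is mentioned.
\begin{enumerate}
\item[(5)] $\inf_{\xi}C(z,\xi)>0$ for each $z\in Q$. Moreover, there is a
non-negative $\rho\in C^1(\R^m)$ such that $\rho(x)\to\infty$ as
$|x|\to\infty$, $D\rho\cdot f$ is bounded from above, and
\[
\rho(x+g(t,x,\xi))-\rho(x)\le C(t,x,\xi)\quad\text{for all }t,x,\xi.
\]
\end{enumerate}

\begin{pro}\label{suff}
Assumption (5) holds in each of the following cases.
\begin{enumerate}
\item[(a)] $C(t,x,\xi)\ge\gamma(|x|)$, where $\gamma:[0,\infty[\,\to\,]0,\infty[$
is continuous and non-increasing, and $\int_1^\infty\gamma(r)\,dr/r=\infty$.
\item[(b)] $\inf_\xi C(z,\xi)>0$ for each $z$, and
$C\ge\kappa\,(|x+g|-\max\{|x|,R\})$ for some $\kappa>0$ and $R\ge0$.
\end{enumerate}
\end{pro}

Case (a) includes $\inf C>0$. Case (b) includes a proportional cost $\kappa|g|$
plus any positive continuous fixed charge. It also includes jumps with
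$|x+g|\le\max\{|x|,R\}$, however fast the cost decays as $|x|\to\infty$.

\begin{proof}
Take $\rho(x)=\int_0^{|x|}\beta(r)\,dr$, where
\[
\beta(r)=\frac{r\gamma(r)}{L(1+r)^2}\ \text{ in case (a)},\qquad
\beta(r)=\frac{\kappa(r-R)^+}{(1+r)^2}\ \text{ in case (b)}.
\]
Then $\rho$ is $C^1$ and tends to infinity, and $D\rho\cdot f$ is bounded. In
case (a), $\beta\le\gamma(|x|)/(L(1+|x|))$ on $[|x|,\infty[$, and
$|g|\le L(1+|x|)$. In case (b), $\beta\le\kappa$, and $\beta=0$ on $[0,R]$.
Either way $\rho(x+g)-\rho(x)\le C$.
\end{proof}

\subsection{Preliminary results}

Adding a constant $b$ to both $\psi$ and $G$ adds $b(T-t+1)$ to $v$ and to the
sub- and supersolutions defined below. So we assume from now on that
\[
\psi\ge0,\qquad G\ge0.
\]
Given $z$ and $\tau\in\Omega_t$, we henceforth denote by $y$ the trajectory
\emph{without impulses}, and put
\[
Z(s)=(s,y(s)),\qquad I(s)=\int_t^s\psi(Z(r),\tau(r))\,dr.
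\]
Gronwall's lemma gives $1+|y(s)|\le e^{LT}(1+|x|)$. Hence, for a constant $M$
independent of $z$ and $\tau$,
\begin{equation}\label{short}
|Z(s)-z|+I(s)\le M(1+|x|)(s-t).
\end{equation}
The strategy that never acts gives
\begin{equation}\label{bound}
0\le v(z)\le\sup_\tau\big[I(T)+G(y(T))\big],
\end{equation}
so $v$ has at most linear growth.

Since $E$ need not be compact, we use a closed version of $N$. Let $A(z)$ be the
closure in $Q\times\R$ of $\{(z^\xi,C(z,\xi)):\xi\in E\}$, and set
\[
\Nb[u](z)=\inf_{(z',c)\in A(z)}[u(z')+c]\le N[u](z).
\]
We abbreviate upper and lower semicontinuous to u.s.c.\ and l.s.c.

\begin{lem}\label{semi}
(i) If $u$ is u.s.c., then $\Nb[u]=N[u]$, and this function is u.s.c.

(ii) If $w$ is l.s.c.\ and bounded from below, then $\Nb[w]$ is l.s.c.
\end{lem}

\begin{proof}
(i) An u.s.c.\ function has the same infimum on a set and on its closure, and an
infimum of u.s.c.\ functions is u.s.c.

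(ii) Let $z_n\to z$ and $\Nb[w](z_n)\to\mu<\infty$. Choose
$(z_n',c_n)\in A(z_n)$ with $w(z'_n)+c_n\to\mu$. This sequence is bounded, by
(1) and the lower bound on $w$, so we may assume that it converges to some
$(z',c)$. Choose $\xi_n\in E$ with $(z_n^{\xi_n},C(z_n,\xi_n))\to(z',c)$. By
(2), $(z^{\xi_n},C(z,\xi_n))$ has the same limit. Hence $(z',c)\in A(z)$, and
$\Nb[w](z)\le w(z')+c\le\mu$.
\end{proof}

\section{The value function}\label{s:value}

\subsection{Dynamic programming inequalities}

\begin{lem}\label{dpp}
Let $z=(t,x)\in Q$ and $s\in[t,T]$.
\begin{enumerate}
\item[(i)] $v(z)\le N[v](z)$.
\item[(ii)] $v(z)\le\sup_\tau[I(s)+v(Z(s))]$.
\item[(iii)] Let $\tau\in\Omega_t$ be such that
$v(z)<\inf_{t\le r\le s}N[v](Z(r))$. Then $v(z)\ge I(s)+v(Z(s))$. If $s=T$, then
also $v(z)\ge G(y(T))$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Make the impulse $(t,\xi)$, then follow an $\eps$-optimal strategy for
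$z^\xi$.

(ii) Choose an $\eps$-optimal strategy for each point $(s,x')$. Wait until time
$s$, then follow the one chosen for $Z(s)$. This is a strategy because $Z(s)$
depends only on $\tau|_{[t,s[}$.

(iii) Let $\mu$ be the infimum in the statement. Let $\varphi$ be any strategy
whose worst pay-off $V$ from $z$ is less than $\mu$. For $\sigma\in\Omega_r$,
let $\tau\oplus_r\sigma$ equal $\tau$ on $[t,r[$ and $\sigma$ on $[r,T]$.

Suppose that $\varphi(\tau)$ has a first impulse $(r,\xi)$ with $r\le s$. This is
then the first impulse of $\varphi(\tau\oplus_r\sigma)$ for every $\sigma$, and
deleting it leaves a strategy from time $r$. Therefore
\[
V\ge I(r)+C(Z(r),\xi)+v(Z(r)^\xi)\ge\mu,
\]
a contradiction. So $\varphi(\tau)$ has no impulse in $[t,s]$. Then
$\sigma\mapsto\varphi(\tau\oplus_s\sigma)$ is a strategy from time $s$, whence
$V\ge I(s)+v(Z(s))$. If $s=T$, we also have
$V\ge J(z,\varphi(\tau),\tau)\ge G(y(T))$. Now take the infimum over $\varphi$.
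\end{proof}

\subsection{Terminal value}

Recall that $G_1=\min\{G,N[G]\}$. This is the best pay-off at time $T$ with at
most one impulse, whereas $v(T,\cdot)$ allows any finite number of them.

\begin{lem}\label{gone}
We have $v(T,\cdot)=G_1$ if and only if $G_1\le N[G_1]$.
\end{lem}

\begin{proof}
The condition is necessary by Lemma \ref{dpp}(i). Suppose that it holds. Apply
it at each impulse of a list played at time $T$, and use $G_1\le G$ at the final
state. This shows that $G_1(x)$ is at most the pay-off of the list. So
$G_1\le v(T,\cdot)$, and the reverse inequality is clear.
\end{proof}

\section{Viscosity characterization of the value function}\label{s:visc}

For functions on $Q$, let $D$ be the gradient in $z=(t,x)$. Put
\[
F(z,a)=(1,f(z,a)),\qquad H(z,p)=\min_{a\in\K}[-p\cdot F(z,a)-\psi(z,a)].
\]
Then \eqref{qvi} reads $\max\{H(z,Du),u-N[u]\}=0$. Test functions $\phi$ are
$C^1$ near the point considered. Extrema and neighbourhoods are relative to $Q$.

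\begin{defi}\label{visc}
(i) An u.s.c.\ function $u:Q\to\R$ is a subsolution if $u\le N[u]$ on $Q$,
$u(T,\cdot)\le G$, and $H(z,D\phi(z))\le0$ whenever $t<T$ and $u-\phi$ has a
local maximum at $z$.

(ii) A l.s.c.\ function $w:Q\to\R$, bounded from below, is a supersolution if
the following holds at each $z$ where $w(z)<\Nb[w](z)$. If $t=T$, then
$w(z)\ge G(x)$. If $t<T$ and $w-\phi$ has a local minimum at $z$, then
$H(z,D\phi(z))\ge0$.

(iii) A viscosity solution of \eqref{qvi}--\eqref{term} is a function that is
both. In particular it is continuous and bounded from below.
\end{defi}

\begin{rem}\label{same}
Let $u$ be continuous and bounded from below. By Lemma \ref{semi},
$\Nb[u]=N[u]$ is continuous. The conditions at $t=T$ then amount to
\eqref{term}, and those for $t<T$ are the usual ones, as in
\cite[Definition 3]{E}. That definition asks for $u\le N[u]$ only where a test
function touches $u$ from above, but such points are dense, so the inequality
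extends to $Q$. It also uses smoother test functions. For a first order equation
this changes nothing: make the extremum strict and approximate $\phi$ in $C^1$.
\end{rem}

Let $v^*$ and $v_*$ be the u.s.c.\ and l.s.c.\ envelopes of $v$ on $Q$. They are
finite and non-negative by \eqref{bound}.

\begin{theo}\label{exist}
Under (1)--(4), $v^*$ is a subsolution and $v_*$ is a supersolution.
\end{theo}

\begin{proof}
For a test function $\phi$, put $\ell(z,a)=D\phi(z)\cdot F(z,a)+\psi(z,a)$. Then
$H(z,D\phi(z))=-\max_a\ell(z,a)$, and
\begin{equation}\label{chain}
I(s)+\phi(Z(s))=\phi(z)+\int_t^s\ell(Z(r),\tau(r))\,dr.
\end{equation}
Let $B$ be a neighbourhood of a point $\bar z=(\bar t,\bar x)$ with $\bar t<T$.
By \eqref{short}, there is $h=h(B)>0$ such that $t+h<T$ and
$Z([t,t+h])\subset B$ for all $z$ near $\bar z$ and all $\tau$.

\medskip\noindent\textbf{Step 1. Subsolution.}
We have $v\le N[v]\le N[v^*]$, and $N[v^*]$ is u.s.c., so $v^*\le N[v^*]$. By
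\eqref{short} and \eqref{bound}, $v^*(T,\cdot)\le G$.

Let $v^*-\phi$ have a local maximum equal to $0$ at $\bar z$, with $\bar t<T$,
and suppose that $H(\bar z,D\phi(\bar z))>0$. There are a compact neighbourhood
$B$ of $\bar z$ and $\delta>0$ such that $v\le\phi$ on $B$ and $\ell\le-\delta$
on $B\times\K$. Lemma \ref{dpp}(ii) and \eqref{chain} give
$v(z)\le\phi(z)-\delta h$ for all $z$ near $\bar z$. This contradicts
$v^*(\bar z)=\phi(\bar z)$.

\medskip\noindent\textbf{Step 2. Supersolution.}
Let $v_*(\bar z)<\mu<\Nb[v_*](\bar z)$. By Lemma \ref{semi}(ii),
$N[v]\ge\Nb[v_*]>\mu$ on a neighbourhood $B$ of $\bar z$. Choose $z_n\to\bar z$
with $v(z_n)\to v_*(\bar z)$. For large $n$ we have $v(z_n)<\mu$, so Lemma
\ref{dpp}(iii) applies to any trajectory from $z_n$ as long as it stays in $B$.

If $\bar t=T$, take $s=T$ and let $n\to\infty$. By \eqref{short} we get
$v_*(\bar z)\ge G(\bar x)$.

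If $\bar t<T$, let $v_*-\phi$ have a local minimum equal to $0$ at $\bar z$, and
suppose that $\ell(\bar z,a)>0$ for some $a\in\K$. Shrink $B$ so that
$v\ge\phi$ and $\ell(\cdot,a)\ge\delta>0$ on $B$. Lemma \ref{dpp}(iii) with
$\tau\equiv a$ and \eqref{chain} give $v(z_n)\ge\phi(z_n)+\delta h$ for large
$n$. This contradicts $v_*(\bar z)=\phi(\bar z)$. Hence
$H(\bar z,D\phi(\bar z))\ge0$.
\end{proof}

\section{Uniqueness of the solution and continuity of the value function}
\label{s:uniq}

\begin{theo}\label{comp}
Assume (1)--(5). If $u$ is a subsolution and $w$ is a supersolution, then
$u\le w$ on $Q$.
\end{theo}

\begin{proof}
Let $P(t,x)=\rho(x)+b(T-t)$, with $b>0$ so large that $DP\cdot F\le-1$. For
$0<\lambda<1/2$, put
\[
\theta(r)=\frac{1-2\lambda}{\lambda}\arctan(\lambda r),\qquad
U=\theta(u)-\lambda P.
\]
The function $\theta$ is bounded, $\theta(0)=0$ and $0<\theta'\le1-2\lambda$.
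Since $U\to u$ pointwise as $\lambda\to0$, it suffices to prove that $U\le w$.

\medskip\noindent\textbf{Step 1. $U$ is a strict subsolution.}
Since $G\ge0$, we have $U(T,\cdot)\le\theta(G)\le G$. For $(z',c)\in A(z)$, Lemma
\ref{semi}(i) gives $u(z)\le u(z')+c$, and (5) gives $P(z')-P(z)\le c$. Hence
\begin{equation}\label{jump}
U(z)-U(z')\le(1-2\lambda)c+\lambda c=(1-\lambda)c.
\end{equation}
Next, let $U-\phi$ have a local maximum at $z$, with $t<T$. We may assume that
this maximum is $0$. Then $\theta^{-1}(\phi+\lambda P)$ is $C^1$ near $z$ and
touches $u$ from above at $z$. So for some $a\in\K$,
\[
-(D\phi(z)+\lambda DP(z))\cdot F(z,a)\le\theta'(u(z))\,\psi(z,a)\le\psi(z,a).
\]
As $DP\cdot F\le-1$, this yields
\begin{equation}\label{strict}
H(z,D\phi(z))\le-\lambda.
\end{equation}

\medskip\noindent\textbf{Step 2. The obstacle is inactive at a maximum point.}
The function $U-w$ is u.s.c. It tends to $-\infty$ as $|x|\to\infty$, because
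$\theta$ is bounded and $w$ is bounded from below. So it attains its maximum
$\mu$ at some $\bar z$. Suppose that $\mu>0$. For $(z',c)\in A(\bar z)$,
maximality and \eqref{jump} give
\[
w(\bar z)-w(z')\le U(\bar z)-U(z')\le(1-\lambda)c.
\]
Therefore
\begin{equation}\label{gap}
\Nb[w](\bar z)\ge w(\bar z)+\lambda\inf_\xi C(\bar z,\xi)>w(\bar z).
\end{equation}
If $\bar t=T$, it follows that $w(\bar z)\ge G(\bar x)\ge U(\bar z)$, contrary
to $\mu>0$. So $\bar t<T$.

\medskip\noindent\textbf{Step 3. Doubling of variables.}
What remains is the classical local argument. For $\eps>0$, choose
$\eta\in\,]0,\eps]$ such that $|f(t,x,a)-f(s,x,a)|\le\eps$ whenever
$|t-s|\le\eta$, $|x-\bar x|\le1$ and $a\in\K$. Put
$\pi(t,x)=t^2/\eta^2+|x|^2/\eps^2$. Since $U$ and $-w$ are u.s.c.\ and bounded
from above, the function
\[
U(z)-w(\zeta)-|z-\bar z|^2-\pi(z-\zeta)
\]
has a maximum point $(z_\eps,\zeta_\eps)$ in $Q\times Q$. Write
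$\pi_\eps=\pi(z_\eps-\zeta_\eps)$. Comparing with $(\bar z,\bar z)$, we get
\begin{equation}\label{double}
U(z_\eps)-w(\zeta_\eps)\ge\mu+|z_\eps-\bar z|^2+\pi_\eps.
\end{equation}
The left side is bounded from above, so $z_\eps$ stays bounded and
$z_\eps-\zeta_\eps\to0$ as $\eps\to0$. By semicontinuity, the upper limit of the
left side is then at most $\mu$. Thus \eqref{double} gives
\[
z_\eps,\zeta_\eps\to\bar z,\qquad\pi_\eps\to0,\qquad
\limsup_{\eps\to0}w(\zeta_\eps)\le U(\bar z)-\mu=w(\bar z).
\]
For small $\eps$, both points have time less than $T$. Also
$w(\zeta_\eps)<\Nb[w](\zeta_\eps)$, by \eqref{gap} and Lemma \ref{semi}(ii). Put
$p=D\pi(z_\eps-\zeta_\eps)$. The supersolution property and \eqref{strict} give
\[
H(\zeta_\eps,p)\ge0,\qquad H(z_\eps,p+2(z_\eps-\bar z))\le-\lambda.
\]
Let $a\in\K$ attain the minimum in the second Hamiltonian. Subtracting, we find
\[
\lambda\le p\cdot[F(z_\eps,a)-F(\zeta_\eps,a)]+2(z_\eps-\bar z)\cdot F(z_\eps,a)
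+[\psi(z_\eps,a)-\psi(\zeta_\eps,a)].
\]
In the first term the time components cancel. By (1) and the choice of $\eta$,
this term is at most $2L\pi_\eps+2\sqrt{\pi_\eps}$ for small $\eps$. The other
two terms tend to $0$, uniformly in $a$. Hence $\lambda\le0$, a contradiction.
\end{proof}

We can now prove the main result.

\begin{theo}\label{main}
Assume (1)--(5).
\begin{enumerate}
\item[(i)] The value function $v$ is continuous on $Q$, bounded from below and
of at most linear growth. It is the unique viscosity solution of
\eqref{qvi}--\eqref{term} among continuous functions bounded from below.
\item[(ii)] In the same class, \eqref{qvi} has a viscosity solution with
terminal value $G_1$ if and only if $G_1\le N[G_1]$. This solution is then
unique and equal to $v$.
\end{enumerate}
\end{theo}

\begin{proof}
(i) The bounds follow from \eqref{bound}. Theorems \ref{exist} and \ref{comp}
give $v^*\le v_*$. So $v$ is continuous and is a solution. For any solution $u$,
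Theorem \ref{comp} gives $u\le v$ and $v\le u$.

(ii) If $G_1\le N[G_1]$, then $v$ is such a solution by (i) and Lemma
\ref{gone}. Conversely, let $u$ be such a solution. By Remark \ref{same},
$u\le N[u]$ on $Q$, so $G_1\le N[G_1]$. Lemma \ref{gone} gives
$u(T,\cdot)=v(T,\cdot)$. Hence $u$ satisfies \eqref{term}, and $u=v$ by (i).
\end{proof}

\section{The role of the assumptions}\label{s:sharp}

\subsection{Counterexamples}

The data in the next proposition satisfy (1)--(4) and all the hypotheses of
\cite{E}, for any set $E$. The proposition disproves Theorems 3 and 5 of
\cite{E}. It also shows that the integral condition in Proposition
\ref{suff}(a) cannot be weakened.

\begin{pro}\label{counter}
Let $\gamma:[0,\infty[\,\to\,]0,\infty[$ be continuous and non-increasing, with
$\int_1^\infty\gamma(r)\,dr/r<\infty$; for instance $\gamma(r)=1/(1+r)$. Take
\[
m=2,\qquad f=0,\qquad\psi=0,\qquad g(t,x,\xi)=x,\qquad C(t,x,\xi)=\gamma(|x|).
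\]
\begin{enumerate}
\item[(a)] For some bounded Lipschitz $G$, the value function is discontinuous.
\item[(b)] For $G=0$, problem \eqref{qvi}--\eqref{term} has two bounded
continuous viscosity solutions, both with terminal value $G_1=0$.
\end{enumerate}
\end{pro}

\begin{proof}
Let $S(x)=\sum_{k\ge0}\gamma(2^k|x|)$, so that $S(x)=\gamma(|x|)+S(2x)$. By
monotonicity,
\[
S(x)\le\frac1{\log2}\int_{|x|/2}^\infty\gamma(r)\,\frac{dr}{r}\qquad(x\ne0),
\]
and the series converges uniformly away from the origin. So $S$ is continuous
for $x\ne0$ and tends to $0$ at infinity. Also $S(x)\to S(0)=\infty$ as $x\to0$.

(a) Let $b=S(1,0)+1$ and $G(x)=b\,(1-|x_2|)^+$. From $(1,0)$ the state never
leaves the axis $x_2=0$, so $v(t,(1,0))=b$. From $(1,\eps)$ with $\eps\ne0$,
finitely many impulses lead to the region where $G=0$. So
$v(t,(1,\eps))\le S(1,\eps)\le b-1$.

(b) The equation is $\max\{-\partial_tu,u-N[u]\}=0$, and $0$ is a solution. Let
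\[
u(t,x)=\min\{0,\ S(x)-(T-t)\}.
\]
This function is bounded and continuous, vanishes at $t=T$, and is not
identically zero. We have
\[
N[u](t,x)=\min\{\gamma(|x|),\ S(x)-(T-t)\}\ge u(t,x).
\]
Since $u$ is also non-decreasing in $t$, it is a subsolution. Where
$S(x)\le T-t$ we have $u=N[u]$, and near every other point $u$ vanishes
identically. So $u$ is a supersolution.
\end{proof}

These examples locate two gaps in \cite{E}. Step 3 of the proof of Theorem 3
there treats a pointwise limit as a locally uniform one. The proof of Theorem 5
assumes that $(1-\lambda)u-w$ attains its supremum.

\begin{rem}
Our other changes to the statement are needed too. In the following examples
$m=1$, $f=0$, $\psi=0$ and $E=\R\setminus\{0\}$. All three satisfy the
hypotheses of \cite{E}.
\begin{enumerate}
\item[(a)] \emph{The terminal value.} Let $g=1$, $C=1$ and $G=2|x|$. Then
(1)--(5) hold, but $G_1(-2)=3>2=N[G_1](-2)$. By Theorem \ref{main}(ii), no
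solution has terminal value $G_1$.
\item[(b)] \emph{The first part of (5).} Let $g=0$, $C=1/(1+|\xi|)$ and $G=0$.
Then $N[u]=u$, so $0$ and $t-T$ are both solutions.
\item[(c)] \emph{The uniformity in (2).} Let $g=\min\{1,(T-t)|\xi|\}$, $C=1$ and
$G=2|x|$. Then $v(t,-1)=1$ for $t<T$, while $v(T,-1)=2$.
\end{enumerate}
\end{rem}

\subsection{Arbitrary positive costs}

Without (5), Theorem \ref{exist} still holds, and uniqueness can be replaced by
a maximality property. Let $q^n$ be the value when the minimizer may use at most
$n$ impulses, and let $q=\inf_nq^n$. This is the limit of the approximating
scheme of \cite{E}.

\begin{pro}
Under (1)--(4), $q$ is the largest subsolution, and $q_*$ is a supersolution.
If (5) also holds, then $q=v$.
\end{pro}

\begin{proof}
For $\alpha>0$, let $v_\alpha$ be the value for the cost $C+\alpha$. This cost
satisfies (5) by Proposition \ref{suff}(a), so $v_\alpha$ is continuous. We have
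$v_\alpha\le q^n+n\alpha$. A strategy with finite worst pay-off for $C+\alpha$
uses a bounded number of impulses, so $q\le v_\alpha$. Thus $v_\alpha$ decreases
to $q$ as $\alpha\downarrow0$. Every subsolution $u$ for $C$ is a subsolution
for $C+\alpha$. So $u\le v_\alpha$ by Theorem \ref{comp}, and hence $u\le q$.

As the decreasing limit of the $v_\alpha$, the function $q$ is u.s.c.\ and
satisfies $q\le N[q]$ and $q(T,\cdot)\le G$. Suppose that $\phi$ touches $q$
from above at $\bar z$, with $\bar t<T$ and $H(\bar z,D\phi(\bar z))>0$. Take
$B$, $\delta$ and $h$ as in Step 1 of the proof of Theorem \ref{exist}, with
$q\le\phi$ on $B$. Dini's theorem, applied to $(v_\alpha-\phi)^+$, gives
$v_\alpha\le\phi+\delta h/2$ on $B$ for small $\alpha$. Lemma \ref{dpp}(ii) for
$v_\alpha$ and \eqref{chain} then give
$q(\bar z)\le v_\alpha(\bar z)\le\phi(\bar z)-\delta h/2$, a contradiction. So
$q$ is a subsolution.

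The constructions in the proof of Lemma \ref{dpp}(iii) do not increase the
number of impulses, so that statement also holds for $q$. Step 2 of the proof of
Theorem \ref{exist} therefore applies to $q$, and $q_*$ is a supersolution.
Finally $v\le q$ by definition, and under (5) Theorem \ref{comp} gives $q\le v$.
\end{proof}

\end{document}
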